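\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Finding the Strongest Feature:\\ Optimal Guarantees for Backdoor Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to defend against a \emph{backdoor attack} is to search the training set for its strongest feature. Khaddaj et al.\ show that a maximum-sum submatrix of the datamodel matrix identifies the $p$ backdoored examples among $n$ if the trigger leads all other features by $\delta\gtrsim p\,n^{1/4}\sqrt\eps$, where $\eps$ is the datamodel error. This requires almost perfect datamodels and the solution of an NP-hard problem.

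We improve on both requirements. First, we determine the exact threshold for recovery from a datamodel matrix. It is $\delta>2\kappa\sqrt\eps$, for an explicit $\kappa=\Theta(p^{1/4})$. Second, we recover the backdoored examples in deterministic polynomial time once $\delta$ exceeds this threshold by $\Omega(Rp^{-3/2})$, where $R$ bounds the norms of the datamodels. Neither exponent of $p$ can be lowered unless $\mathsf{NP}=\mathsf{RP}$. Finally, we show that an averaged notion of strength removes the need for accurate datamodels. Under a hypothesis strictly weaker than the original one, $O(K^2p^2\log n)$ training runs and $n^{O(K)}$ time suffice, where $K$ is a noise-to-gap ratio. We prove matching lower bounds on the number of runs and, under the randomized Exponential Time Hypothesis, on the time.
\end{abstract}

\section{Introduction}

An adversary who can edit a few training examples can teach a model to respond to a trigger of the adversary's choosing \cite{gu}. Khaddaj et al.\ \cite{khaddaj} observed that such a trigger may look just like a natural feature of the data. They therefore proposed to look for the \emph{strongest} feature: the one whose training examples do the most to raise the model's output on one another.

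Their method measures strength with \emph{datamodels} \cite{ilyas}, which are linear predictors of a model's output from the composition of its training set. Their main guarantee says that the backdoored examples maximize a quadratic objective built from these predictors. It leaves two difficulties. The datamodel error it tolerates shrinks with the size of both the attack and the dataset. Moreover, the objective is NP-hard to maximize, and the local search used in its place comes with no guarantee. So, \emph{when can the strongest feature actually be found, and at what cost?}

We answer this question with upper and lower bounds:
\begin{itemize}
\item We show that least-squares datamodels compute an average of feature strengths \emph{exactly}, however poorly they predict. This leads to a weaker assumption on the attack (see Section~\ref{sec:mean}).
\item We replace the condition $\delta>2pC n^{1/4}\sqrt\eps$ of \cite{khaddaj} by $\delta>2\kappa\sqrt\eps$ with $\kappa=\Theta(p^{1/4})$, and give an exact algorithm that runs in polynomial time for strong attacks (see Theorem~\ref{thm:main}).
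\item We recover the backdoored examples from finitely many training runs, with no assumption on datamodel accuracy (see Theorem~\ref{thm:runs}).
\item We prove that the threshold is exact, including its constant, and give matching lower bounds on the running time and the number of runs (see Section~\ref{sec:limits}).
\end{itemize}

\section{Setup and Prior Guarantee}
\label{sec:setup}

We identify the training set with $S=\{1,\dots,n\}$ and a feature with its support. As in \cite{khaddaj}, every subset of $S$ is a possible support. The backdoored examples form a set $P$ of size $p$. Models are trained on a uniformly random subset $X\subset S$ of size $m=\alpha n$, with indicator vector $x$. Throughout,
\[
m=\alpha n\ \text{ and }\ k=\alpha p\ \text{ are positive integers},\qquad (1-\alpha)p\ge2,\qquad p\le n/2 .
\]
Constants in asymptotic notation may depend on $\alpha$. Our algorithms are given $p$ and the parameters of the relevant assumptions, and their running times count arithmetic operations. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

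Let $f(z;X)$ be the output on example $z$ of a model trained on $X$, and let $F_z(X)$ be its mean over the randomness of training. A subscript $z$ on $\E$, $\Var$ or $\Cov$ means that we condition on $z\notin X$.

\begin{definition}[Feature strength \cite{khaddaj}]
For a set $A$ of size $p$ and $z\in A$, let
\[
s_A(z,t)=\E_z\big[F_z\,\big|\,|X\cap A|=t+1\big]-\E_z\big[F_z\,\big|\,|X\cap A|=t\big],
\qquad s_A(t)=\frac1p\sum_{z\in A}s_A(z,t).
\]
\end{definition}

We say that a function $G$ on sets of size $p$ has \emph{gap $\delta$ at $P$} if $G(P)\ge G(A)+\delta$ for all $A\ne P$. The two assumptions of \cite{khaddaj} are then the following.

\begin{ass}[Strongest feature]\label{ass:strong}
The function $A\mapsto s_A(k)$ has gap $\delta>0$ at $P$.
\end{ass}

\begin{ass}[Datamodel accuracy]\label{ass:acc}
The rows $w_z$ of a matrix $W$ satisfy $\E\big(F_z(X)-\ip{w_z}{x}\big)^2\le\eps$ for all $z\in S$.
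\end{ass}

\paragraph{The prior guarantee.}
Lemma 2 of \cite{khaddaj} states that if $\delta>2pC\eps^{1/2}n^{1/4}$, then $P$ uniquely maximizes
\begin{equation}\label{eq:old}
A\mapsto\sum_{z\in A}\Big\langle w_z,\ \frac{\one_A}{p}-\frac{\one_{S\setminus A}}{n-p}\Big\rangle ,\qquad |A|=p .
\end{equation}
(The factor $p$ there comes from summing strengths instead of averaging them, and is easily removed.)

\paragraph{Removing self-influence.}
This statement needs a small correction. Adding $cx_z$ to $F_z$ and $c$ to $w_{zz}$ affects neither assumption, since strength is measured with $z$ held out. Yet it adds $c/p$ to \eqref{eq:old} for every set containing $z$. We therefore call a row $v$ \emph{centered} (at $z$) if $v_z=0$ and $\sum_jv_j=0$. We let $W^\circ$ be the matrix obtained from $W$ by zeroing the diagonal and subtracting from the off-diagonal entries of each row their mean. For any matrix $M$, define
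\[
Q_M(A)=\one_A^\top M\one_A,\qquad\text{and let}\qquad
\lambda=\frac{n-1}{p(p-1)(n-p)}\in\Big[\frac1{p^2},\frac4{p^2}\Big].
\]
Applied to $W^\circ$, the objective \eqref{eq:old} is a positive multiple of the submatrix sum $Q_{W^\circ}$.

\section{A Weaker Assumption}
\label{sec:mean}

Assumption~\ref{ass:strong} concerns one count, $|X\cap A|=k$, while a datamodel is fit to subsets in which this count fluctuates. We will see that the need for accuracy comes entirely from this mismatch. To remove it, we average over the counts that occur.

\begin{definition}[Mean strength]
The mean strength of $A$ is
\[
\bar s_A=\sum_{t:\,\omega_t>0}\omega_t\,s_A(t),\qquad
\omega_t=\binom{p-2}{t}\binom{n-p-1}{m-1-t}\Big/\binom{n-3}{m-1}.
\]
\end{definition}

The weights form a hypergeometric distribution, concentrated within $O(\sqrt p)$ of $k$. Now let $U$ be the matrix with entries
\[
u_{zj}=\frac{\Cov_z(F_z,x_j)}{\nu},\qquad \nu=\frac{m(n-1-m)}{(n-1)(n-2)}\ge\frac{\alpha(1-\alpha)}2 .
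\]

\begin{lemma}\label{lem:exact}
For arbitrary model outputs, the row $u_z$ is centered, is the slope of a least-squares affine fit to $F_z$ given $z\notin X$, and satisfies $\nu\|u_z\|^2\le\Var_zF_z$. Moreover, $\bar s_A=\lambda Q_U(A)$ for every $A$ of size $p$.
\end{lemma}

The proof is in Appendix~\ref{app:exact}. Since this identity has no error term, it suggests the following assumption.

\begin{ass}[Strongest feature on average]\label{ass:mean}
The function $A\mapsto\bar s_A$ has gap $\gamma>0$ at $P$.
\end{ass}

To compare it with the earlier assumptions, define
\[
q_t=\binom{p-1}{t}\binom{n-p}{m-t}\Big/\binom nm,\qquad
\kappa=\Big(\frac1{q_k}+\frac1{q_{k+1}}\Big)^{1/2}.
\]
The next lemma (proved in Appendix~\ref{app:approx}) sharpens Lemma 1 of \cite{khaddaj}.

\begin{lemma}\label{lem:approx}
We have $\big(\frac{\alpha p}{1-\alpha}\big)^{1/4}\le\kappa\le5\big(\frac{\alpha p}{1-\alpha}\big)^{1/4}$. Under Assumption~\ref{ass:acc}, every $A$ of size $p$ satisfies
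\[
|s_A(k)-\lambda Q_{W^\circ}(A)|\le\kappa\sqrt\eps\qquad\text{and}\qquad|s_A(k)-\bar s_A|\le\kappa\sqrt\eps .
\]
In particular, Assumptions~\ref{ass:strong} and~\ref{ass:acc} with $\delta>2\kappa\sqrt\eps$ imply Assumption~\ref{ass:mean} with $\gamma=\delta-2\kappa\sqrt\eps$.
\end{lemma}

\paragraph{A backdoor that switches on.}
The converse fails for a simple attack. Let $\alpha=1/2$, let $F_z=\one[|X\cap P|>k]$ for $z\in P$, and let $F_z=0$ otherwise. Then $\bar s_P=\omega_k=\Theta(p^{-1/2})$. By symmetry, $u_z$ is $\omega_k$ times the centering of $\one_P$ for $z\in P$, so Lemma~\ref{lem:exact} gives $\bar s_A\le\omega_k|A\cap P|/p$. Assumption~\ref{ass:mean} thus holds with $\gamma=\Theta(p^{-3/2})$. On the other hand, by the central limit theorem, a linear fit explains only a fraction $2/\pi+o(1)$ of the variance of $F_z$ as $p\to\infty$. Hence $\eps=\Omega(1)$, whereas $\delta\le2$. For large $p$, even the condition $\delta>2\kappa\sqrt\eps$ fails.

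\section{Algorithms for Recovering Backdoored Examples}

Under either set of assumptions, we must maximize a submatrix sum. We first show that a gap makes this problem tractable, and then derive our two guarantees.

\subsection{Listing the candidate sets}

Say that a set $P$ has \emph{margin} $\Gamma>0$ in a matrix $M$ if the vector $d=(M+M^\top)\one_P$ satisfies $d_i-d_j\ge\Gamma$ for all $i\in P$ and $j\notin P$.

\begin{lemma}\label{lem:list}
Let $M$ be an $n\times n$ real matrix with zero diagonal and rows of norm at most $R$.
\begin{enumerate}
\item[(a)] In deterministic time $n^{O(1+pR^2/\Gamma^2)}$, one can construct a list of sets of size $p$ that includes every such set of margin $\Gamma$.
\item[(b)] If $Q_M$ has gap $\Delta\ge4R$ at $P$, then $P$ has margin $\Delta/2$.
\end{enumerate}
\end{lemma}

The idea is to describe $P$ by $O(pR^2/\Gamma^2)$ indices and then try all descriptions. Since $P$ consists of the $p$ largest entries of $d$, it is enough to approximate $d$. The mistakes of a perceptron describe $M\one_P$. A sample of rows describes $M^\top\one_P$, but only in most coordinates. We repair the others in rounds, each time sampling only among the rows that are still misclassified. The sample sizes then decrease geometrically, so that no logarithm enters the exponent. The details are in Appendix~\ref{app:list}.

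\subsection{Recovery from a datamodel matrix}

Our first main result strengthens the guarantee of \cite{khaddaj} under its own assumptions.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:strong} and~\ref{ass:acc} hold and that $\gamma:=\delta-2\kappa\sqrt\eps>0$. Then $P$ is the unique maximizer of $Q_{W^\circ}$ among sets of size $p$. With $R=\max_z\|w_z^\circ\|$, it can be computed from $W$ in deterministic time
\[
n^{O\left(1+R^2/(p^3\gamma^2)\right)} .
\]
In particular, for each fixed $c>0$, recovery takes polynomial time when $\delta>2\kappa\sqrt\eps+cRp^{-3/2}$.
\end{theorem}

The scale $Rp^{-3/2}$ is the natural one. If the backdoored examples have weight $a$ on each other and all other weights vanish, then $R=\Theta(a\sqrt p)$ and the gap is $\Theta(a/p)$.

\subsection{Recovery from training runs}

A \emph{run} draws a fresh uniform subset $X$ of size $m$, trains on it, and reveals $X$ and $(f(z;X))_{z\in S}$. The outputs of one run may be arbitrarily correlated. We require only that
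\begin{equation}\label{eq:moment}
\E_z\big(f(z;X)-\E_zf(z;X)\big)^4\le\sigma^4\qquad\text{for all }z,
\end{equation}
which holds, for instance, if outputs lie in an interval of length $\sigma$.

\begin{theorem}\label{thm:runs}
Suppose that Assumption~\ref{ass:mean} and \eqref{eq:moment} hold. Let $K=\max\{1,\sigma^2/(p^3\gamma^2)\}$, $K'=\min\{K,p\}$ and $\beta\in(0,1/2)$. There is an algorithm that outputs $P$ with probability at least $1-\beta$, using
\[
T=O\big(Kp^2\,(K'\log n+\log(1/\beta))\big)
\]
runs and $T\cdot n^{O(K')}$ time.
\end{theorem}

The datamodel error does not appear in this statement. The attack from Section~\ref{sec:mean} has $K=O(1)$, so it is recovered in polynomial time from $O(p^2\log n)$ runs.

If running time is no concern, accuracy can also be dropped under the original notion of strength.

\begin{proposition}\label{prop:plug}
Under Assumption~\ref{ass:strong} and \eqref{eq:moment} alone, $O\big((1+\sigma^2p^{3/4}/\delta^2)(p\log n+\log(1/\beta))\big)$ runs suffice to identify $P$ with probability at least $1-\beta$.
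\end{proposition}

We prove these three results in Appendix~\ref{app:upper}.

\section{Can the Guarantees Be Improved?}
\label{sec:limits}

We now examine the threshold, the time and the number of runs in turn.

\paragraph{The threshold.}
No method that reads only $W$ can go below the threshold of Theorem~\ref{thm:main} (see Appendix~\ref{app:threshold}).

\begin{theorem}\label{thm:threshold}
For all admissible $n,p,\alpha$ and all $\eps>0$, there are two instances with disjoint backdoored sets and the same matrix $W$ that satisfy Assumptions~\ref{ass:strong} and~\ref{ass:acc} with $\delta=2\kappa\sqrt\eps$. If $W$ must also be an exact least-squares datamodel matrix, the same holds with $\delta=2\kappa'\sqrt\eps$, where $\kappa'^2=\kappa^2-O(1/p)$.
\end{theorem}

\paragraph{Running time.}
The randomized Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$. The following bounds (see Appendix~\ref{app:time}) apply to randomized algorithms with success probability $2/3$. They hold even if the algorithm receives $W$ and can also evaluate each $F_z$ on subsets of its choice.

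\begin{theorem}\label{thm:time}
Let $\alpha=1/2$, and consider instances satisfying Assumptions~\ref{ass:strong} and~\ref{ass:acc}, with $R=\max_z\|w_z^\circ\|$.
\begin{enumerate}
\item[(a)] Under randomized ETH, there are $c,K_0>0$ such that, for every fixed $K\ge K_0$, no algorithm finds $P$ in time $O(n^{cK})$ on all instances with $\eps=0$ and $R^2/(p^3\delta^2)\le K$.
\item[(b)] Fix $c>0$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm finds $P$ on all instances with $\eps=0$ and $\delta\ge Rp^{-3/2-c}$.
\item[(c)] Fix $c>0$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm finds $P$ on all instances with $\delta\ge Rp^{-3/2}$ and $\delta\ge p^{1/4-c}\sqrt\eps$.
\end{enumerate}
\end{theorem}

Thus, below the scale $p^{1/4}\sqrt\eps$, retraining still determines $P$ by Proposition~\ref{prop:plug}, but finding it becomes intractable.

\paragraph{Training runs.}
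Finally, the number of runs in Theorem~\ref{thm:runs} is optimal up to a constant factor in the following range (see Appendix~\ref{app:samples}).

\begin{theorem}\label{thm:samples}
There are absolute constants $c,K_0>0$ with the following property. Let $\alpha=1/2$, $K\ge K_0$, $\gamma>0$ and $\sigma^2=Kp^3\gamma^2$, and let $n,p$ be even with $K\log_2n\le p\le\sqrt n$. Any procedure that finds $P$ with probability $2/3$ from $T$ runs, on every instance satisfying Assumption~\ref{ass:mean} and \eqref{eq:moment}, has $T\ge cK^2p^2\log n$. This holds even if all $F_z$ are linear.
\end{theorem}

\section{Related Work}

Other provable defenses rest on separation in a latent space \cite{tran,hayase} or on aggregating models trained on disjoint data \cite{levine}, and so address different assumptions. The nearest work is that of Khaddaj et al.\ \cite{khaddaj}, to whom the framework and the submatrix formulation are due. We know of no later improvement of their guarantee. Our Lemma~\ref{lem:approx} refines their conditioning argument.

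Least-squares coefficients are known to equal average marginal effects when examples are included independently. This was shown by Hammer and Holzman \cite{hammer} for the uniform distribution, and by Saunshi et al.\ \cite{saunshi} for datamodels. Lemma~\ref{lem:exact} carries this idea over to subsets of fixed size and to the strength of a group.

Enumerating small samples of an unknown solution is a technique of Arora, Karger and Karpinski \cite{akk}. Barman \cite{barman} uses sparse approximation to estimate the normalized density of the densest $p$-vertex subgraph within $\eta$ in time $n^{O(\log d/\eta^2)}$, where $d$ is the maximum degree. Closest to Lemma~\ref{lem:list} is the work of Balcan et al.\ \cite{balcan}, who list all ``self-determined communities'' in polynomial time by guessing a rough solution and purifying it. Their weights are nonnegative and capped, and membership depends only on incoming weight. We allow signed weights, bound only the Euclidean norms of rows, and count both incoming and outgoing weight. Our proof combines Maurey's sampling argument \cite{pisier} with the perceptron mistake bound \cite{novikoff}, which Zhang \cite{zhang} used in a similar way to cover linear function classes.

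\section{Conclusion}

We determined exactly how large a gap is needed for accurate datamodels to reveal the strongest feature, and showed that accuracy is unnecessary once strength is averaged over counts. We also gave recovery algorithms with matching lower bounds. These results are worst-case and theoretical. The constant in the exponent of our running time is large, our hard instances are abstract output functions, and we have not tested Assumption~\ref{ass:mean} on trained networks. Finding a practical algorithm with comparable guarantees remains open.

\appendix
\part*{Appendix}

\section{Proof of Lemma~\ref{lem:exact}}
\label{app:exact}

We first compute the strength of a linear output. Let $z\in A$ and $F_z=b+\ip vx$. Given $z\notin X$ and $|X\cap A|=t$, each element of $A\setminus\{z\}$ lies in $X$ with probability $t/(p-1)$, and each element outside $A$ with probability $(m-t)/(n-p)$. So, for every $t$,
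\begin{equation}\label{eq:linear}
s_A(z,t)=\frac1{p-1}\sum_{i\in A\setminus\{z\}}v_i-\frac1{n-p}\sum_{j\notin A}v_j=p\lambda\ip{v^\circ}{\one_A},
\end{equation}
where $v^\circ$ is the centering of $v$ at $z$. The last equality holds because the middle expression is unchanged by centering, and $\frac1{p-1}+\frac1{n-p}=p\lambda$. Averaging over $z\in A$ gives a special case that we will use later:
\begin{equation}\label{eq:count}
\text{if }F_z=|X\cap C|\text{ for all }z,\quad\text{then}\quad s_A(t)=\frac{|A\cap C|}{p}-\frac{|C\setminus A|}{n-p}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Given $z\notin X$, the set $X$ is a uniform $m$-subset of $S\setminus\{z\}$, and $(x_j)_{j\ne z}$ has covariance matrix $\nu\big(I-\frac{1}{n-1}\one\one^\top\big)$. Since $x_z=0$ and $\sum_jx_j=m$, the row $u_z$ is centered. It follows that $\Cov_z(\ip{u_z}x,x_j)=\nu u_{zj}=\Cov_z(F_z,x_j)$ for all $j$. These are the normal equations of least squares, and they give $\nu\|u_z\|^2=\Var_z\ip{u_z}x\le\Var_zF_z$.

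For distinct $i,j\ne z$, the conditional probability that $i\in X$ and $j\notin X$ is $\nu$. Hence
\[
u_{zi}-u_{zj}=\frac{\E_z[F_z\,(x_i-x_j)]}{\nu}=\E\big[F_z(Y\cup\{i\})-F_z(Y\cup\{j\})\big],
\]
where $Y$ is a uniform $(m-1)$-subset of $S\setminus\{z,i,j\}$. Now let $z\in A$, and draw $i\in A\setminus\{z\}$ and $j\notin A$ uniformly. The left side averages to $p\lambda\ip{u_z}{\one_A}$. On the right side, $|Y\cap A|=t$ with probability $\omega_t$. Given this event, by symmetry, $Y\cup\{i\}$ and $Y\cup\{j\}$ are uniform among the $m$-sets that avoid $z$ and meet $A$ in $t+1$ and $t$ elements, respectively. Thus $p\lambda\ip{u_z}{\one_A}=\sum_t\omega_ts_A(z,t)$. Averaging over $z\in A$ finishes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:approx}}
\label{app:approx}

For $z\in A$, the event $\mathcal E_t=\{z\notin X,\ |X\cap A|=t\}$ has probability $q_t$. Define $\psi_{A,z}=\one[\mathcal E_{k+1}]/q_{k+1}-\one[\mathcal E_k]/q_k$. Then
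\begin{equation}\label{eq:kernel}
s_A(z,k)=\E[\psi_{A,z}F_z],\qquad\E\,\psi_{A,z}=0,\qquad\|\psi_{A,z}\|_2=\kappa .
\end{equation}
The function $\psi_{A,z}$ vanishes when $z\in X$. So, by \eqref{eq:linear} and Cauchy--Schwarz, any $b$ and $v$ satisfy
\[
\big|s_A(z,k)-p\lambda\ip{v^\circ}{\one_A}\big|\le\kappa\,\big\|\one[z\notin X]\,(F_z-b-\ip vx)\big\|_2 .
\]
The norm on the right is at most $\sqrt\eps$ for $b=0$ and $v=w_z$. It is therefore also at most $\sqrt\eps$ for the least-squares fit, whose slope is $u_z$. Averaging over $z\in A$ and using Lemma~\ref{lem:exact} proves both inequalities. Applying the second to $P$ and to a competitor gives the claim about Assumption~\ref{ass:mean}.

It remains to estimate $\kappa$. We have
\[
q_k=(1-\alpha)\frac{\binom p{\alpha p}\binom{n-p}{\alpha(n-p)}}{\binom n{\alpha n}},\qquad
\frac{q_{k+1}}{q_k}=\frac{(1-\alpha)p-1}{\alpha p+1}\cdot\frac{\alpha(n-p)}{(1-\alpha)(n-p)+1}\in\Big[\frac16,1\Big],
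\]
using $\alpha p\ge1$ and $(1-\alpha)(n-p)\ge(1-\alpha)p\ge2$. So $2/q_k\le\kappa^2\le7/q_k$. Write $a=\alpha(1-\alpha)$. When $\alpha t$ is an integer, $\binom t{\alpha t}\alpha^{\alpha t}(1-\alpha)^{(1-\alpha)t}$ lies between $(8at)^{-1/2}$ and $(2\pi at)^{-1/2}$ \cite[Ch.~10, Lemma~7]{ms}. Since $1\le n/(n-p)\le2$, this gives
\[
\frac{\sqrt{2\pi}}{8}\le q_k\sqrt{\frac{\alpha p}{1-\alpha}}\le\frac2\pi .
\]
The bounds on $\kappa$ follow, as $56/\sqrt{2\pi}<25$. \qed

\section{Proof of Lemma~\ref{lem:list}}
\label{app:list}

For part (b), take $i\in P$ and $j\notin P$. As the diagonal is zero,
\[
\Delta\le Q_M(P)-Q_M\big((P\setminus\{i\})\cup\{j\}\big)=d_i-d_j+M_{ij}+M_{ji}\le d_i-d_j+2R ,
\]
so $d_i-d_j\ge\Delta/2$.

For part (a), rescale so that $R=1$. Let $M_z$ denote row $z$, and put $\eta=\Gamma/5$ and $H=p/\eta^2$. Fix a set $P$ of size $p$ and margin $\Gamma$. We show in four steps that $P$ can be rebuilt from a short description.

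\paragraph{Step 1: approximating $M\one_P$.}
Start from $y=0$. While some row and sign satisfy $\ip{\pm M_z}{\one_P-y}>\eta$, add $\pm\eta M_z$ to $y$. Each update lowers $\|\one_P-y\|^2$ by at least $2\eta^2-\eta^2=\eta^2$, and this quantity starts at $p$. So there is a vector $y$, described by at most $H$ signed indices, such that every entry of $My-M\one_P$ has absolute value at most $\eta$.

\paragraph{Step 2: rounding.}
For $c\in\mathbb R^n$, let $\mathrm{Top}(c)$ be the set of indices of the $p$ largest entries of $My+c$, with ties broken by index. We claim that
\begin{equation}\label{eq:round}
|\mathrm{Top}(c)\,\triangle\,P|\le2\|c-M^\top\one_P\|^2/\eta^2 .
\end{equation}
Call $j$ \emph{bad} if $|c_j-(M^\top\one_P)_j|>\eta$. There are at most $\|c-M^\top\one_P\|^2/\eta^2$ bad indices. Match the elements $i\in P\setminus\mathrm{Top}(c)$ with the elements $j\in\mathrm{Top}(c)\setminus P$. If neither member of a pair were bad, then $(My+c)_i-(My+c)_j\ge\Gamma-4\eta>0$, contradicting the choice of $\mathrm{Top}(c)$. So each pair contains a bad index, which proves \eqref{eq:round}.

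\paragraph{Step 3: halving the error.}
Let $E_r=p2^{-r}$. Set $t_r=\lceil4E_r/\eta^2\rceil$ if $4E_r/\eta^2>1$, and $t_r=0$ otherwise. We construct sets $A_r$ with $e_r:=|A_r\triangle P|\le E_r$, starting from $A_0=\emptyset$.

The vector $g=M^\top(\one_P-\one_{A_r})$ is a sum of $e_r$ signed rows. If $t_r=0$ or $e_r=0$, put $\hat g=0$, so that $\|\hat g-g\|\le e_r$. Otherwise, draw $t_r$ of these signed rows independently and uniformly, and let $\hat g$ be $e_r/t_r$ times their sum. Then $\E\hat g=g$ and $\E\|\hat g-g\|^2\le e_r^2/t_r$, and we fix a draw that meets this bound. In all cases,
\[
\|\hat g-g\|^2\le\frac{E_r^2}{\max\{t_r,1\}}\le\frac{\eta^2E_r}4 .
\]
By \eqref{eq:round}, the set $A_{r+1}=\mathrm{Top}(M^\top\one_{A_r}+\hat g)$ has $e_{r+1}\le E_r/2$. After $\lfloor\log_2p\rfloor+1$ rounds the error is less than one, and the current set is $P$.

\paragraph{Step 4: enumeration.}
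To replay this construction without knowing $P$, we need the signed indices from Step 1 and, for each round with $t_r>0$, the number $e_r$ and $t_r$ signed indices. Since $\sum_rt_r\le\sum_r8E_r/\eta^2\le16H$, this amounts to at most $33H$ symbols, each with at most $2n$ values. We try all $n^{O(1+H)}$ descriptions and list the resulting sets. \qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:runs} and Proposition~\ref{prop:plug}}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:approx}, $Q_{W^\circ}$ has gap $\Delta=\gamma/\lambda\ge\gamma p^2/4$ at $P$. Thus $P$ is the unique maximizer, and $pR^2/\Delta^2\le16R^2/(p^3\gamma^2)$. If $\Delta\ge4R$, we apply Lemma~\ref{lem:list} and return the best set in the list. Otherwise $p<16pR^2/\Delta^2$, and trying all sets of size $p$ takes no more than the stated time.
\end{proof}

For the other two results we need two standard facts. First, the median-of-means estimator finds the mean of a variable of variance $v$ within $\tau$, with failure probability $\beta'<1/2$, from $O((1+v/\tau^2)\log(1/\beta'))$ independent copies \cite{lm}. Second, if $x$ indicates a uniform subset of fixed size of any ground set, then
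\begin{equation}\label{eq:fourth}
\|\ip vx-\E\ip vx\|_4\le\sqrt2\,\|v\| .
\end{equation}
To see this, subtract from $v$ its mean entry, which does not increase its norm. The expectation of a convex function of a sample sum can only increase if we sample with replacement \cite[Theorem~4]{hoeffding}. With replacement, the fourth moment is at most $\sum_jv_j^4+3\|v\|^4\le4\|v\|^4$.

For two independent runs on $X$ and $X'$, let
\[
D_z=\one[z\notin X\cup X']\,\big(f(z;X)-f(z;X')\big).
\]
By \eqref{eq:moment}, $\|D_z\|_4\le2\sigma$.

\begin{proof}[Proof of Theorem~\ref{thm:runs}]
Define
\[
Y_{zj}=\frac{D_z(x_j-x'_j)}{2(1-\alpha)^2\nu},\qquad
Y_A=\lambda\sum_{z,j\in A}Y_{zj}=\frac{\lambda\,(|X\cap A|-|X'\cap A|)}{2(1-\alpha)^2\nu}\sum_{z\in A}D_z .
\]
Then $\E Y_{zj}=u_{zj}$, and $\E Y_A=\bar s_A$ by Lemma~\ref{lem:exact}. Clearly $\|Y_{zj}\|_2=O(\sigma)$. By Cauchy--Schwarz and \eqref{eq:fourth}, $\|Y_A\|_2=O(\lambda\sqrt p\cdot p\sigma)=O(\sigma/\sqrt p)$.

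\emph{Building a list.}
By Lemma~\ref{lem:exact}, the rows of $U$ have norm at most $R=\sigma/\sqrt\nu$, and $Q_U$ has gap $\Delta=\gamma/\lambda$ at $P$. Note that $pR^2/\Delta^2=O(K)$. If $\Delta<4R$ or $K\ge p$, then $p=O(K')$, and we list all sets of size $p$.

Otherwise $K'=K$, and $P$ has margin $\Delta/2$ in $U$. We estimate all entries of $U$ within $\tau=\Delta/(32p)\ge\gamma p/128$, with total failure probability $\beta/2$. This takes $O(Kp\log(n/\beta))$ runs. We then shrink each estimate $\hat u_{zj}$ to
\[
\tilde u_{zj}=\operatorname{sign}(\hat u_{zj})\max\{|\hat u_{zj}|-\tau,0\}.
\]
If estimation succeeds, then $|\tilde u_{zj}|\le|u_{zj}|$ and $|\tilde u_{zj}-u_{zj}|\le2\tau$. So $\tilde U$ has zero diagonal and rows of norm at most $R$, and $P$ has margin $\Delta/2-8p\tau=\Delta/4$ in $\tilde U$. Lemma~\ref{lem:list} now gives a list of $n^{O(K')}$ sets that contains $P$.

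\emph{Choosing from the list.}
With fresh runs, we use $Y_A$ to estimate $\bar s_A$ within $\gamma/3$ for all listed $A$, with total failure probability $\beta/2$. The same runs serve all sets, so by a union bound we need
\[
O\Big(\Big(1+\frac{\sigma^2}{p\gamma^2}\Big)\big(K'\log n+\log(1/\beta)\big)\Big)
\]
of them. Here $\sigma^2/(p\gamma^2)\le Kp^2$. By Assumption~\ref{ass:mean}, the set with the largest estimate is $P$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plug}]
By \eqref{eq:kernel}, the variable $\frac1{(1-\alpha)p}\sum_{z\in A}\psi_{A,z}(X)D_z$ has mean $s_A(k)$. Since $\|\psi_{A,z}\|_4^4=q_k^{-3}+q_{k+1}^{-3}\le\kappa^6$, its variance is $O(\sigma^2\kappa^3)=O(\sigma^2p^{3/4})$. Estimate all of these means, of which there are at most $n^p$, within $\delta/3$, and return the set with the largest estimate.
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}
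\label{app:threshold}

Take disjoint sets $P$ and $B$ of size $p$, and let $a=2(p-1)\kappa\sqrt\eps$. Put $w_z=a\one_{P}$ for $z\in P$, $w_z=a\one_{B}$ for $z\in B$, and $w_z=0$ otherwise. By \eqref{eq:linear}, the linear outputs $\ip{w_z}x$ give strength $a$ to both $P$ and $B$. For any other set $A$, each $z\in A$ has at most $p-2$ nonzero weights in $A\setminus\{z\}$. So the strength of $A$ is at most $a\frac{p-2}{p-1}=a-2\kappa\sqrt\eps$.

Let $\rho_z=\sqrt\eps\,\psi_{P,z}/\kappa$ for $z\in P$, $\rho_z=-\sqrt\eps\,\psi_{B,z}/\kappa$ for $z\in B$, and $\rho_z=0$ otherwise. The two instances are $F_z^\pm=\ip{w_z}x\pm\rho_z$, and both satisfy Assumption~\ref{ass:acc} with $W$. For $F^+$, \eqref{eq:kernel} and Cauchy--Schwarz give
\[
s_P(k)=a+\kappa\sqrt\eps,\qquad s_B(k)=a-\kappa\sqrt\eps,\qquad s_A(k)\le a-\kappa\sqrt\eps\quad\text{for }A\ne P,B .
\]
So $F^+$ has gap $2\kappa\sqrt\eps$ at $P$. By symmetry, $F^-$ has the same gap at $B$.

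For the second claim, we subtract from $\psi_{P,z}$ its orthogonal projection onto the functions $\one[z\notin X](b+\ip vx)$ with $v$ centered. The function $\one[z\notin X]$ is orthogonal both to $\psi_{P,z}$ and to $\one[z\notin X]\ip vx$. The latter has squared norm $(1-\alpha)\nu\|v\|^2$, and its inner product with $\psi_{P,z}$ is $p\lambda\ip v{\one_P}$. The maximum of $\ip v{\one_P}^2/\|v\|^2$ over centered $v$ is $1/(p\lambda)$. Hence the remainder $\psi^\perp_{P,z}$ has squared norm
\[
\kappa'^2=\kappa^2-\frac{p\lambda}{(1-\alpha)\nu}=\kappa^2-O(1/p).
\]
This is positive because $\psi_{P,z}$ is zero, negative and positive at the counts $k-1$, $k$ and $k+1$, and so is not affine. Repeat the construction with $\psi^\perp/\kappa'$ in place of $\psi/\kappa$, for both $P$ and $B$. The residuals are now orthogonal to all affine functions of $x$, so $W$ is a least-squares fit. The strengths of $P$ and $B$ are $a\pm\kappa'\sqrt\eps$, and the bound for other sets is unchanged. \qed

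\section{Proof of Theorem~\ref{thm:time}}
\label{app:time}

We begin with a construction that is also used in Appendix~\ref{app:samples}. Consider $N$ Boolean variables and $h$ constraints. Each constraint is a list of allowed assignments to a nonempty \emph{scope} of at most $r$ variables, and every variable lies in some scope. Fix an integer $b>r$. The set $S$ consists of:
\begin{itemize}
\item the $2N$ literals;
\item a \emph{block} of $b$ elements for each allowed assignment of each constraint;
\item a set $Z$ of more than $2b$ \emph{anchors}, and at least $2b$ \emph{dummies}.
\end{itemize}
Let $p=|Z|+N+hb$. For a solution $y$ of all constraints, let $P_y$ consist of $Z$, the literals true under $y$, and the $h$ blocks that agree with $y$.

\begin{lemma}\label{lem:gadget}
There is an explicit matrix $W$ with centered rows of norm at most $2\sqrt b$ such that $Q_W(P_y)=2bp$ for every solution $y$, and $Q_W(A)\le2bp-(b-1)$ for every other set $A$ of size $p$.
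\end{lemma}

\begin{proof}
Dummies have zero rows. Every other row has total positive weight $2b$ and total negative weight $-2b$. A block element puts weight $1$ on each other element of its block, weight $1$ on each literal that its assignment makes true, and weight $-1$ on each literal that its assignment makes false. In every non-dummy row $z$, the remaining positive weight is spread evenly over $Z\setminus\{z\}$, and the remaining negative weight evenly over the dummies. The rows are centered and their entries lie in $[-1,1]$, so $\|w_z\|^2\le4b$.

Call $2b-\ip{w_z}{\one_A}\ge0$ the \emph{deficit} of $z\in A$. The deficits sum to $2bp-Q_W(A)$, and they all vanish for $A=P_y$. Suppose that they sum to less than $b-1$. Then $A$ contains no dummy. It contains no partial block either, since taking $j$ elements of a block with $0<j<b$ costs at least $j(b-j)\ge b-1$. If $A$ contains a block, then it contains all of that block's true literals and none of its false ones, since a violation costs at least $b$.

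It follows that $A$ contains at most one block per constraint. Say that $h'$ constraints have a block in $A$. Each variable in their scopes has exactly one literal in $A$, and there are at most $(h-h')r$ other variables. Therefore
\[
p=|A|\le|A\cap Z|+N+(h-h')r+h'b=p-|Z\setminus A|-(h-h')(b-r).
\]
So $Z\subset A$ and $h'=h$. The literals in $A$ then define a solution $y$ with $A=P_y$.
\end{proof}

In each reduction below, we run the supposed algorithm for its allotted time and check whether its output encodes a solution. Its behavior on unsatisfiable inputs is thus irrelevant.

\paragraph{Parts (a) and (b).}
Unique 3-SAT is 3-SAT under the promise of at most one solution. A randomized polynomial-time algorithm for it implies $\mathsf{NP}=\mathsf{RP}$ \cite{vv}. Under randomized ETH, there is also $c_0>0$ such that it has no randomized algorithm with time $O(2^{c_0M})$, where $M$ is the number of clauses. Indeed, for any $\eta>0$, the sparsification lemma \cite{ipz} writes a 3-CNF on $N$ variables, in time $2^{\eta N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\eta N}$ 3-CNFs on the same variables with $O_\eta(N)$ clauses. Each of these inherits the promise. If no such $c_0$ existed, Unique 3-SAT could thus be solved in time $O(2^{\eta N})$ for every $\eta>0$. By \cite{cikp}, so could 3-SAT.

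Given a formula, divide its clauses into $h\le M$ nonempty groups of size at most $\lceil M/h\rceil$, and treat each group as one constraint with $r=3\lceil M/h\rceil$. Apply Lemma~\ref{lem:gadget}, choosing $|Z|\in\{2b+1,2b+2\}$ so that $p$ is even. Add dummies so that $n\ge2p$ is even. Then $p\le5hb$ and $n=O(hb2^r)$. Set $F_z=\ip{w_z}x$, so that $\eps=0$. If the formula has one solution $y$, then by \eqref{eq:linear}, Assumption~\ref{ass:strong} holds at $P_y$ with $\delta=\lambda(b-1)\ge b/(2p^2)$. Consequently,
\[
\frac{R^2}{p^3\delta^2}\le\frac{16p}{b}\le80h .
\]

For (a), take $h=\lfloor K/80\rfloor\ge K/160$ and $b=r+1$. Then $n\le2^{3M/h}\mathrm{poly}(M)$. Building and solving the instance takes time $O(n^{3+cK})\le2^{(9/h+480c)M}\mathrm{poly}(M)$. This is $O(2^{c_0M})$ if $K_0$ is large and $c$ is small, which is a contradiction.

For (b), take $h=M$, $r=3$ and $b=4+\lceil(80M)^{1/(2c)}\rceil$. The instance has polynomial size, and $80h\le p^{2c}$ gives $\delta\ge Rp^{-3/2-c}$.

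\paragraph{Part (c).}
Here we hide a clique problem in the datamodel residual. Consider a graph with vertex set $V$, $|V|=N\ge4$, that has at most one clique of size $q$, where $2\le q\le N$. Unique 3-SAT reduces to finding this clique: create a vertex for each satisfying assignment of each clause, join consistent assignments of distinct clauses, and let $q$ be the number of clauses.

Let $p\ge N$ be an even integer, to be chosen below, and let $n=2p$. Fix $C\subset S$ of size $p-q$, and place $V$ inside $S\setminus C$. Let $P$ be the union of $C$ and the clique, assuming that the clique exists. Put $\xi_j=2x_j-1$ and $Y=\sum_{j\in C}\xi_j$. Let $\theta=2\arctan(1/N)$. Its sine and cosine are rational, and
\[
\sin\theta\ge1/N,\qquad\cos^q\theta\ge1/2,\qquad\sin2\theta\ge1/N .
\]
With $B=6N^5$ and $L=q+8B+2$, define for all $z$
\[
G=2N^4-\cot^2\theta\sum_{\{i,j\}\text{ an edge}}\xi_i\xi_j,\qquad
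\rho=\one[|Y|\le L]\,\frac{G\,\sin(\theta Y)}{\sin2\theta\,\cos^q\theta},\qquad
F_z=\frac p2|X\cap C|+\rho .
\]
These outputs can be computed exactly in polynomial time. Since $|G|\le3N^4$, we have $|\rho|\le B$.

We take $w_z=\frac p2\one_C$, so $R\le p^{3/2}/2$. Each value of $Y$ has probability of the form $\binom{p-q}{j}\binom{p+q}{p-j}/\binom{2p}p$, which is $O(p^{-1/2})$ for $p\ge2q$. So Assumption~\ref{ass:acc} holds with $\eps=O(B^2Lp^{-1/2})$.

We next verify Assumption~\ref{ass:strong} with $\delta=1/2$. Let $|A|=p$ and $r=|C\setminus A|$. By \eqref{eq:count},
\[
s_A(k)=\frac{p-q}2-r+\rho_A ,
\]
where $\rho_A$ is the contribution of $\rho$, and $|\rho_A|\le2B$. If $r>4B$, this already gives $s_A(k)\le s_P(k)-1$.

Suppose that $r\le4B$. On the event $|X\cap A|=k+t$ with $t\in\{0,1\}$,
\[
Y=2t+J,\qquad J=\sum_{j\in C\setminus A}\xi_j-\sum_{j\in A\setminus C}\xi_j .
\]
The sum $J$ has $q+2r$ terms, so $|Y|\le L$. On this event, $\rho$ therefore depends only on the signs in $I=V\cup(A\triangle C)$, a set of size at most $\ell=N+q+8B$.

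Condition also on $z\notin X$ for some $z\in A\setminus I$. Then $X$ consists of a uniform $(p/2+t)$-subset of $A\setminus\{z\}$ and an independent uniform $(p/2-t)$-subset of $S\setminus A$. Reveal the signs in $I$ one at a time. For $p\ge4\ell$, each is positive with conditional probability $1/2+O(\ell/p)$. Their joint law is thus within $O(\ell^2/p)$ of uniform in total variation. The examples $z\in A\cap I$ form a fraction at most $\ell/p$ of $A$. So, up to an error $O(B\ell^2/p)$, we may compute $\rho_A$ using independent uniform signs.

For such signs, $\E e^{\mathrm i\theta J}=\cos^{q+2r}\theta$. For an edge $\{i,j\}$, the expectation $\E[e^{\mathrm i\theta J}\xi_i\xi_j]$ equals $-\tan^2\theta\cos^{q+2r}\theta$ if both ends lie in $A$, and is zero otherwise. Writing $e(A)$ for the number of edges inside $A$, we get
\[
\E\big[G\sin(\theta(2t+J))\big]=\sin(2t\theta)\,\cos^{q+2r}\theta\,\big(2N^4+e(A)\big).
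\]
Subtracting the case $t=0$ from the case $t=1$ yields
\[
\rho_A=\cos^{2r}\theta\,\big(2N^4+e(A)\big)+O(B\ell^2/p).
\]
The main term equals $2N^4+\binom q2$ at $P$. It is smaller by at least one at every other set with $r=0$, by uniqueness of the clique. For $r\ge1$, it is at most $(1-N^{-2})(2N^4+N^2)\le2N^4$, so it is again smaller by at least one. The gap is therefore at least $1/2$ once the error term is at most $1/4$.

Finally, $p^{1/4-c}\sqrt\eps=O(B\sqrt L\,p^{-c})$. As $B$, $L$ and $\ell$ are polynomial in $N$, we can choose $p$ polynomial in $N$ so that this quantity is at most $1/2$ and the error term is at most $1/4$. Then $\delta=1/2$ satisfies both inequalities in (c). \qed

\section{Proof of Theorem~\ref{thm:samples}}
\label{app:samples}

We construct $n^{\Omega(K)}$ sets that are far apart and tie for the greatest strength. We then break the tie by a perturbation that is hard to observe.

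\paragraph{The tied sets.}
There are absolute constants $d\in\mathbb N$ and $\zeta>0$ such that, for every $L\ge1$, some binary linear code of length $L$ has dimension and distance at least $\zeta L$ and is defined by at most $L$ parity checks of weight at most $d$ \cite{gallager}. (Lengths not covered by Gallager's construction are handled by adding a few coordinates fixed to zero or, for bounded $L$, by using no checks.) Put
\[
L=\lfloor K/10^4\rfloor,\qquad\ell=\Big\lfloor\frac{\log_2n}{4d}\Big\rfloor,\qquad r=d\ell,\qquad b=\Big\lfloor\frac p{8L}\Big\rfloor .
\]
For large $K_0$, we have $L,\ell\ge1$, $b>r$ and $p/16\le Lb\le p/8$.

Our variables form an $L\times\ell$ array, each column of which must be a codeword. Each parity check, imposed on all columns at once, is one constraint. For each row of the array we add a constraint that allows all assignments to that row. There are $h\le2L$ constraints, with scopes of size at most $r$.

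Apply Lemma~\ref{lem:gadget} with $|Z|=p-L\ell-hb\ge5Lb$. The number of non-dummies is at most $2p+pn^{1/4}\le n/2$, so we can fill $S$ up to size $n$ with dummies. There are at least $2^{\zeta L\ell}$ solutions. Two distinct solutions $y,y'$ differ in at least $\zeta L$ rows, and so
\begin{equation}\label{eq:far}
|P_y\setminus P_{y'}|\ge\zeta Lb\ge\zeta p/16 .
\end{equation}

\paragraph{The instances.}
For each solution $y$, let
\[
f(z;X)=\frac{\gamma}{\lambda(b-1)}\ip{w_z}x+a\,|X\cap P_y|+\xi,\qquad a=\frac{16\gamma}\zeta ,
\]
where $\xi\sim\mathcal N(0,\sigma^2/16)$ is drawn once per run and shared by all $z$. The mean outputs are linear, so $\bar s_A=s_A(t)$ for all $t$.

By Lemma~\ref{lem:gadget} and \eqref{eq:linear}, the first term gives the same strength to all sets $P_{y'}$, and at least $\gamma$ less to every other set. By \eqref{eq:count}, the second term favors $P_y$ over any $A$ by at least $a|P_y\setminus A|/p$. By \eqref{eq:far}, this is at least $\gamma$ when $A=P_{y'}$ with $y'\neq y$. Thus Assumption~\ref{ass:mean} holds at $P_y$.

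Given $z\notin X$, by \eqref{eq:fourth} and the Gaussian fourth moment, the centered $L^4$ norms of the three terms are at most
\[
\frac{2\gamma p^2}b\cdot2\sqrt{2b}\le16\sqrt{2L}\,\gamma p^{3/2}\le\frac\sigma4,\qquad
a\sqrt{2p}=\frac{16\sqrt2\,\sigma}{\zeta p\sqrt K}\le\frac\sigma4,\qquad
\frac{3^{1/4}\sigma}4\le\frac\sigma2 ,
\]
where the middle inequality holds for large $K_0$. So \eqref{eq:moment} holds as well.

\paragraph{The information in one run.}
Consider the reference law for a run obtained by replacing $|X\cap P_y|$ with $p/2$. It does not depend on $y$. Given $X$, the two laws differ only by a shift of the single Gaussian $\xi$. The KL divergence of the true law from the reference law is therefore
\[
\frac{8a^2}{\sigma^2}\Var|X\cap P_y|\le\frac{2a^2p}{\sigma^2}=\frac{512}{\zeta^2Kp^2}.
\]
If $y$ is a uniformly random solution, its mutual information with $T$ runs is at most $T$ times this bound. By Fano's inequality, success with probability $2/3$ requires
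\[
\frac{512\,T}{\zeta^2Kp^2}+\log2\ge\frac23\,\zeta L\ell\log2 .
\]
Since $L\ell=\Omega(K\log n)$, for large $K_0$ this gives $T=\Omega(K^2p^2\log n)$. \qed

\end{document}
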